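# The Query Complexity of Kernel Learning from Noisy Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods are usually analyzed with exact access to the kernel matrix. When the kernel is estimated by simulation or on a quantum device, each evaluation is noisy, and the number of evaluations needed for training has not been determined. We determine it for regularized risk minimization. Let $m$ be the sample size, $\lambda$ the regularization parameter, $\varepsilon$ the target error and $\sigma$ the noise level. For the hinge loss, the answer is $\Theta(\sigma^2\min\{m,1/(\lambda\varepsilon)\}/(\lambda\varepsilon)^2)$ whenever $\sigma^2\gtrsim\lambda\varepsilon$. For the squared and logistic losses, it is $\Theta(\sigma^2\min\{m,1/\lambda\}/(\lambda^2\varepsilon))$ whenever $\sigma^2\gtrsim\lambda$. Both follow from one theorem for general convex losses. As an application, $\Theta((\lambda\eta)^{-6})$ shots are necessary and sufficient, in the worst case, to train a quantum support vector machine to accuracy $\eta$ in its decision function. The earlier bound was $O(\eta^{-10})$ for fixed $\lambda$ and required an unproved assumption.

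## 1. Introduction

The cost of a kernel method is often dominated by access to the kernel matrix. Cesa-Bianchi, Mansour and Shamir [1] asked how well a regularized learning problem can be solved from $B$ of its entries. They proved error lower bounds of order $(\lambda\sqrt B)^{-1}$ for the absolute loss and $(\lambda\sqrt B)^{-3}$ for the squared loss. Fernández, Woodruff and Yasuda [2] gave nearly tight bounds for approximating the coefficients of kernel ridge regression. On the algorithmic side, the Nyström method [3] reads a subset of the columns and has statistical guarantees for the squared loss [4] and for Lipschitz losses [5]. All of these results assume exact entries.

For quantum kernels [6], one run of a circuit, called a shot, returns a bit whose mean is the requested entry. Liu, Arunachalam and Temme [7] showed that a support vector machine tolerates this noise when each entry is measured polynomially many times. Gentinetta, Thomsen, Sutter and Woerner [8] studied the total number of shots needed for error $\eta$ in the decision function. They obtained $O(m^{4.67}/\eta^2)$ for a dual formulation with a quadratic penalty. For the hinge loss and fixed $\lambda$, they obtained $O(\min\{m^2/\eta^6,1/\eta^{10}\})$ by analyzing Pegasos [9] under an empirically motivated assumption. These bounds concern particular solvers and leave the optimal number of evaluations open.

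Two other lines of work are relevant. Cesa-Bianchi, Shalev-Shwartz and Shamir [10] constructed unbiased gradients for kernel learning from noisy copies of the inputs. Hu, Chen and He [11] analyzed stochastic gradient methods based on multilevel Monte Carlo estimation [12, 13]. At a constant noise level, our upper bounds can be assembled from such tools by sampling support vectors. This approach gains nothing when the noise decreases, because the sampling has a variance of its own. Projection onto sampled columns would reduce that variance, but it can amplify the noise in the entries.

We give lower bounds that hold for all adaptive algorithms, and algorithms that match them over a wide range of noise levels. The main algorithmic step is an unbiased estimator of a kernel expansion. It selects columns by Bernoulli sampling, runs online least squares on the selected columns, and uses the predictions as a control variate. With blocks of $D$ columns it tolerates noise of variance $1/D$, and it needs no assumption on the rank or spectrum of the kernel.

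Section 2 defines the model, and Section 3 states the results. Section 4 treats common losses and quantum kernels, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Problem Formulation

Let $\psi_1,\dots,\psi_m$ be vectors of norm at most one in a real Hilbert space, with labels $y_1,\dots,y_m$ and kernel matrix $K_{ij}=\langle\psi_i,\psi_j\rangle$. For $\lambda\in(0,1]$, define
$$
F(w)=\frac1m\sum_{i=1}^m\ell(\langle w,\psi_i\rangle,y_i)+\frac\lambda2\|w\|^2 .
$$
Let $w^*$ be the minimizer and $\Delta(w)=F(w)-F(w^*)$. Strong convexity gives
$$
\Delta(w)\ge\tfrac\lambda2\|w-w^*\|^2. \tag{1}
$$

An algorithm knows the labels, the loss and all parameters, and queries pairs $(i,j)$ adaptively. Each query returns a fresh, independent draw from a distribution with mean $K_{ij}$. The error $\omega$ is sub-Gaussian with variance proxy $\sigma^2>0$, meaning that $\mathbb Ee^{s\omega}\le e^{s^2\sigma^2/2}$ for all $s$. Queries may be repeated. The output is a vector $\alpha\in\mathbb R^m$, which represents $w_\alpha=\sum_i\alpha_i\psi_i$.

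Let $Q(m,\lambda,\varepsilon,\sigma)$ be the least $B$ such that some randomized algorithm with at most $B$ queries achieves $\Delta(w_\alpha)\le\varepsilon$ with probability at least $2/3$ on every instance.

The loss enters through the modulus of continuity of its derivative,
$$
\varphi(t)=\sup\{|g-g'|:\ |u-u'|\le t,\ g\in\partial\ell(u,y),\ g'\in\partial\ell(u',y),\ y\text{ a label}\}.
$$
We use two assumptions. The second is needed only for the lower bound.

- **(A1)** Each $\ell(\cdot,y)$ is convex and nonnegative. For some $G$, we have $\ell(0,y)\le G$, $0<\varphi(1)\le G$, and $g^2\le G(1+\ell(u,y))$ for all $g\in\partial\ell(u,y)$.
- **(A2)** For some label $y_{\rm s}$, zero does not minimize $\ell(\cdot,y_{\rm s})$. There are also $u_0$, a label $y_{\rm p}$ and $c_0>0$ such that $g_+-g_-\ge c_0\varphi(t)$ for all $t\in(0,1]$ and $g_\pm\in\partial\ell(u_0\pm t,y_{\rm p})$.

The hinge, absolute, logistic, squared, Huber and squared hinge losses satisfy both assumptions with labels $\pm1$. The regression losses also satisfy them with labels in $[-1,1]$. Since $\varphi$ is nondecreasing and subadditive,
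$$
\varphi(s)\le(1+s/t)\varphi(t)\quad(s\ge0,\ t>0),\qquad \varphi(t)\ge t\varphi(1)/2\quad(0<t\le1). \tag{2}
$$

Call the loss *regular* if either of the following holds.

- **(R1)** There are $\beta<1$ and $C$ such that $\varphi(s)\le C(s/t)^\beta\varphi(t)$ for $0<t\le s$.
- **(R2)** The second derivative of $\ell(\cdot,y)$ is Lipschitz, uniformly in $y$.

The hinge and absolute losses satisfy (R1). The squared and logistic losses satisfy (R2). Table 1 collects the remaining notation.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $t\in(0,1]$ | Accuracy parameter |
| $\varepsilon$ | Target error, $\varepsilon=t\varphi(t)$ |
| $d$ | Effective dimension, $d=\varphi(t)/(\lambda t)$ |
| $\Lambda$ | $1$ for regular losses, $\log^2(e/t)$ otherwise |
| $\ell'$ | Right derivative in the first argument |
| $\Vert X\Vert_r$ | $L^r$ norm of a random variable |
| $c,C$ | Positive constants depending only on the loss |

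## 3. Main Results

We first state four lemmas. Three are used in the algorithms and one in the lower bounds.

### 3.1. Preliminary Lemmas

The first lemma is a standard inexact-subgradient inequality; see [14] for related statements.

**Lemma 3.1.** *For all $u,u',\hat u$ and $g\in\partial\ell(\hat u,y)$,*
$$
\ell(u,y)-\ell(u',y)\le g(u-u')+\varphi(t)\big(|\hat u-u|+|\hat u-u|^2/t\big).
$$

Next we estimate sums $\sum_i a_iK_{I_i,j}$ whose terms $(a_i,I_i)$ arrive one at a time. Terms with $a_i=0$ are ignored.

> **Algorithm 1. Noisy column sampling**
>
> **Parameters:** $p>0$ and an integer $D\ge1$. A *measurement* of an entry is the average of $\lceil\sigma^2D\rceil$ fresh queries. The active set is initially empty.
>
> **Insert $(a_i,I_i)$.**
> 1. Let $A_i$ be the current active set. For each $l\in A_i$, store a measurement $\tilde K_{il}$ of $K_{I_i,I_l}$.
> 2. With probability $p_i=\min\{1,p|a_i|\}$, call $i$ a *pivot* and add it to the active set.
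> 3. If the active set now has $D$ elements, empty it.
>
> **Evaluate at $j$.**
> 1. Draw fresh independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$.
> 2. In increasing order, for each $i$ that is a pivot or has $\xi_i=1$, let $\tilde k_i$ be the average of $\lceil p|a_i|\rceil$ fresh measurements of $K_{I_i,j}$, and set
> $$r_i=\tilde k_i-\sum_{l\in A_i}\tilde K_{il}r_l .$$
> 3. Return
> $$X=\sum_i a_i\sum_{l\in A_i}\tilde K_{il}r_l+\sum_{i:\,\xi_i=1}\frac{a_ir_i}{p_i}.$$

The recursion for $r_i$ is the Widrow–Hoff rule, and our analysis extends the potential argument of [15] to noisy inner products. Subtracting a fitted approximation and sampling the remainder is the principle behind control functionals [16] and Hutch++ [17].

**Lemma 3.2.** *Suppose a fixed number of terms is inserted, each chosen in any way from the preceding history. Let $S=\sum_i|a_i|$ satisfy $\|S\|_2<\infty$. Let $j$ be independent of the history, and put $U=\sum_ia_iK_{I_i,j}$. Given the history and $j$, repeated evaluations are independent and identically distributed with mean $U$. Moreover,*
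$$
\|X-U\|_4\le\frac Cp\Big(1+\frac{p\|S\|_2}{D}\Big)^{1/2}.
$$
*An insertion uses at most $D$ measurements, and an evaluation uses at most $2p\,\mathbb ES$ in expectation.*

The third lemma turns estimates of a prediction into a stochastic gradient. It uses the randomized antithetic multilevel estimator of [12, 13].

**Lemma 3.3.** *Assume (A1). Let $u,y$ be measurable with respect to a $\sigma$-field $\mathcal G$, with $u\in L^2$. Given $\mathcal G$, let $X_1,X_2,\dots$ be independent and identically distributed with mean $u$, and suppose $\|X_1-u\|_4\le t/\varphi(t)$. From $y$ and an independently chosen number of the $X_i$, with mean at most $C\Lambda$, one can compute $g$ such that*
$$
\mathbb Eg^2\le C(1+\mathbb E\ell(u,y)),\qquad
\mathbb E[g(u-u')]\ge\mathbb E[\ell(u,y)-\ell(u',y)]-2\varepsilon
$$
*for every $\mathcal G$-measurable $u'\in L^2$.*

The last lemma is an adaptive form of Assouad's argument [18].

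**Lemma 3.4.** *Consider oracles indexed by $\theta\in\{\pm1\}^q$. Suppose the answer distribution of each query depends on at most one coordinate of $\theta$, and flipping that coordinate changes it by Kullback–Leibler divergence at most $\kappa$. Suppose an algorithm with at most $B$ queries recovers every $\theta$ with at most $q/8$ errors, with probability at least $2/3$. Then $B\ge q/(18\kappa)$.*

### 3.2. Main Theorem

**Theorem 3.5.** *Let $\varepsilon=t\varphi(t)$ and $d=\varphi(t)/(\lambda t)$.*

- *Under (A1), for all $m\ge1$, $\sigma>0$ and $\lambda,t\in(0,1]$,*
$$
Q(m,\lambda,\varepsilon,\sigma)\le C\min\Big\{m^2+\frac{\sigma^2m}{(\lambda t)^2},\ \ \Lambda\,\frac{1+\sigma^2d}{(\lambda t)^2}\Big\}. \tag{3}
$$
- *Under (A1) and (A2), for all $m\ge C$, $\sigma>0$ and $\lambda,t\le c$,*
$$
Q(m,\lambda,\varepsilon,\sigma)\ge c\,\frac{\sigma^2\min\{m,d\}}{(\lambda t)^2}. \tag{4}
$$
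*This holds with Gaussian noise, and even if the algorithm is only required to achieve $\frac\lambda2\|w_\alpha-w^*\|^2\le\varepsilon$.*

*When $\sigma^2d\ge1$, the two bounds agree up to a factor $C\Lambda$. For regular losses we then have*
$$
Q(m,\lambda,\varepsilon,\sigma)\asymp\frac{\sigma^2\min\{m,d\}}{(\lambda t)^2}.
$$

Thus training costs as much as estimating $\min\{m,d\}$ separate kernel entries to accuracy $\lambda t$.

**Remark 3.6** (On the range of noise levels). Some restriction on $\sigma$ is necessary for the last formula. For the absolute loss and large $m$, order $(\lambda\varepsilon)^{-2}$ queries are needed even with exact entries [1]. This is the value of our formula at $\sigma^2=1/d$. Below that level, (3) and (4) remain valid, but we do not claim that they match.

**Remark 3.7** (On the role of Algorithm 1). Consider the squared loss with $\varepsilon\le\lambda\asymp\sigma^2$ and large $m$. Stochastic gradient descent takes order $1/(\lambda\varepsilon)$ steps. Estimating a prediction with constant variance by sampling support vectors takes order $\lambda^{-2}$ queries, and reading all support vectors is no cheaper. Algorithm 1 reduces this to $O(\lambda^{-1})$.

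## 4. Practical Implications

Table 2 evaluates Theorem 3.5 for common losses.

**Table 2.** Query complexity for $m\ge C$, small $\lambda$ and $\varepsilon$, and $\sigma^2\gtrsim1/d$.

| Loss | Order of $d$ | Order of $Q$ |
|---|---|---|
| Hinge, absolute | $1/(\lambda\varepsilon)$ | $\sigma^2\min\{m,d\}/(\lambda\varepsilon)^2$ |
| $\lvert u-y\rvert^{1+\beta}$, $0<\beta<1$ | $\lambda^{-1}\varepsilon^{-(1-\beta)/(1+\beta)}$ | $\sigma^2\min\{m,d\}/(\lambda^2\varepsilon^{2/(1+\beta)})$ |
| Squared, logistic | $1/\lambda$ | $\sigma^2\min\{m,d\}/(\lambda^2\varepsilon)$ |
| Huber, squared hinge | $1/\lambda$ | As in the previous row, within a factor $\log^2(1/\varepsilon)$ |

The logarithm disappears when $m=O(d)$, by the first bound in (3). For example, take the squared hinge loss with $\lambda\asymp1/m$, which corresponds to a dual with a fixed quadratic penalty. At constant noise, $\Theta(m^4/\eta^2)$ queries are necessary and sufficient for $\|w_\alpha-w^*\|\le\eta$. The upper bound improves the $O(m^{4.67}/\eta^2)$ of [8].

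### 4.1. Application to Quantum Support Vector Machines

A quantum feature map assigns a unit vector $\chi_i$ to each input. The feature vector is the matrix $\psi_i=\chi_i\chi_i^*$ with the Hilbert–Schmidt inner product, so $K_{ij}=|\langle\chi_i,\chi_j\rangle|^2$. A shot returns a $\mathrm{Bernoulli}(K_{ij})$ variable, and the learner accesses the states only through shots. Define the uniform error of the decision function by
$$
\mathrm{err}(w)=\sup_{\|\chi\|=1}|\langle w-w^*,\chi\chi^*\rangle| .
$$

The upper bound (3) applies with $\sigma=1/2$. The lower bound requires another construction, because both the kernel and the noise are now restricted, and $\mathrm{err}(w)$ can be smaller than $\|w-w^*\|$.

**Theorem 4.1.** *Consider the hinge loss $\ell(u,y)=\max\{0,1-yu\}$, with $0<\lambda\le1/8$ and $0<\eta\le10^{-3}$.*

- *For every $m$, $C\min\{m,(\lambda\eta)^{-2}\}(\lambda\eta)^{-4}$ shots suffice to achieve $\mathrm{err}(w_\alpha)\le\eta$ with probability at least $2/3$.*
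- *Let $m$ be any positive multiple of $3\lfloor(10^3\lambda\eta)^{-2}\rfloor$. Every algorithm with this guarantee on all instances needs $c(\lambda\eta)^{-6}$ shots.*

For fixed $\lambda$, this replaces the conditional bound $O(\min\{m^2/\eta^6,1/\eta^{10}\})$ of [8] by the unconditional bound $O(\min\{m/\eta^4,1/\eta^6\})$. The exponent $6$ is optimal.

## 5. Conclusion

We have determined, up to constants, the number of noisy kernel evaluations needed for regularized learning with regular losses when $\sigma^2d\ge1$. We have also determined the worst-case shot complexity of quantum support vector machines. For the Huber and squared hinge losses with $m\gg1/\lambda$, a factor $\log^2(1/\varepsilon)$ separates our bounds, and we do not know whether it is necessary. Coherent access to the quantum circuit, which permits amplitude estimation, is a different model and is not covered by our lower bounds.

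## Appendix A. Technical Proofs

### A.1. Proof of Lemma 3.1

Suppress $y$. Convexity gives $\ell(u)-\ell(\hat u)\le\ell'(u)(u-\hat u)$ and $\ell(\hat u)-\ell(u')\le g(\hat u-u')$. Adding these,
$$
\ell(u)-\ell(u')\le g(u-u')+(\ell'(u)-g)(u-\hat u).
$$
The last term is at most $|u-\hat u|\varphi(|u-\hat u|)$. Apply (2). ∎

### A.2. Proof of Lemma 3.2

Fix $j$, and write $z=\psi_j$ and $v_i=\psi_{I_i}$. Each measurement error has variance proxy at most $1/D$.

For the analysis, define $\tilde k_i$ and $r_i$ for every term, including those that the algorithm skips. We may regard $\tilde k_i$ as drawn when term $i$ is inserted and hidden until the evaluation. This leaves the joint distribution unchanged. Given the past and $(a_i,I_i)$, the pivot coin of $i$ is independent of all measurement errors of term $i$.

**Step 1: Unbiasedness and cost.** Since $\sum_{l\in A_i}\tilde K_{il}r_l=\tilde k_i-r_i$,
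$$
X-U=\underbrace{\sum_ia_i(\tilde k_i-\langle v_i,z\rangle)}_{E_1}+\underbrace{\sum_ia_i(\xi_i/p_i-1)r_i}_{E_2}.
$$
Both sums have mean zero given the algorithm's history. Different evaluations use fresh randomness, so they are conditionally independent and identically distributed.

A term with $p|a_i|<1$ requires one measurement, and only if it is a pivot or $\xi_i=1$. Any other term requires $\lceil p|a_i|\rceil\le2p|a_i|$ measurements. The expected total is at most $2p\,\mathbb ES$. The cost of an insertion is $|A_i|\le D$.

**Step 2: A potential.** A *block* is the period between two resets of the active set; the last block may be incomplete. Within a block, let
$$
z_i=z-\sum_{l\in A_i}r_lv_l,\qquad \Phi_i=1+\|z_i\|^2+\sum_{l\in A_i}r_l^2 .
$$
Then $r_i=\mu_i+\omega_i$, where $\mu_i=\langle z_i,v_i\rangle$ and
$$
\omega_i=(\tilde k_i-\langle v_i,z\rangle)-\sum_{l\in A_i}(\tilde K_{il}-\langle v_i,v_l\rangle)r_l .
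$$
Condition on the past, $(a_i,I_i)$ and the pivot coin of $i$. Then $\omega_i$ is centered and sub-Gaussian with proxy at most $\Phi_i/D$, and $\mu_i^2\le\Phi_i$.

If $i$ is not a pivot, the potential is unchanged. If it is a pivot, the new value $\Phi'$, before any reset, satisfies
$$
0\le\Phi'\le\Phi_i-2r_i\mu_i+2r_i^2=\Phi_i+2\mu_i\omega_i+2\omega_i^2 .
$$
The conditional expectation of $\Phi'^2$ is therefore at most
$$
\Phi_i^2+4\Phi_i\mathbb E\omega_i^2+8\mu_i^2\mathbb E\omega_i^2+8\mathbb E\omega_i^4\le(1+C/D)\Phi_i^2 .
$$
Hence the squared potential, divided by $(1+C/D)$ to the power of the number of pivots so far in the block, is a supermartingale.

The potential starts at a value at most $2$, and a block has at most $D$ pivots. Let $Y_s$ be the sum of $r_i^2$ over the pivots of block $s$. Optional stopping gives
$$
\mathbb E[Y_s^2\mid\text{past at the start of block }s]\le C. \tag{5}
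$$

**Step 3: Summing over blocks.** Let $P$ be the number of pivots and $H\le1+P/D$ the number of blocks. The difference $P-\sum_ip_i$ is a sum of martingale differences, so
$$
\|P\|_2\le p\|S\|_2+(p\,\mathbb ES)^{1/2}.
$$
Let $T=\sum_{i\text{ pivot}}r_i^2=\sum_sY_s$. Split each $Y_s$ into its conditional mean at the start of the block and a martingale difference. By (5),
$$
\|T\|_2\le C\|H\|_2+C(\mathbb EH)^{1/2}\le C(1+p\|S\|_2/D). \tag{6}
$$

**Step 4: The fourth moment.** Put $T'=\sum_ip_ir_i^2$. Reveal each $r_i$ before its pivot coin. Then $T-T'$ is a sum of martingale differences, and
$$
\mathbb E(T-T')^2\le\mathbb E\sum_ip_ir_i^4=\mathbb E\sum_{i\text{ pivot}}r_i^4\le\mathbb ET^2 .
$$
Thus $\|T'\|_2\le2\|T\|_2$.

The terms of $E_2$ with $p_i=1$ vanish. The others equal $\pm(\xi_i-p_i)r_i/p$, and they are independent and centered given everything except the $\xi_i$. Consequently,
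$$
p^4\,\mathbb EE_2^4\le3\,\mathbb ET'^2+\mathbb E\sum_ip_ir_i^4\le13\,\mathbb ET^2 .
$$
Given the algorithm's history, $E_1$ is sub-Gaussian with proxy at most
$$
\sum_i\frac{a_i^2}{D\lceil p|a_i|\rceil}\le\frac S{pD}.
$$
Hence $\|E_1\|_4^2\le C\|S\|_2/(pD)$. Combining these two bounds with (6) proves the lemma. ∎

### A.3. Proof of Lemma 3.3

Suppress $y$, and put $\delta=t/\varphi(t)$. By (2), $\delta\le C$. Let $\delta_j=2^{-j/2}\delta$, and let $J\ge0$ be the least integer with $\delta_J\le t$. Then $J\le C\log(e/t)$, and $\delta_j\ge t/\sqrt2$ for $1\le j\le J$.

For each $1\le j\le J$, reserve $2^j$ new samples. Let $M'$ and $M''$ be the averages of their two halves, and set
$$
Z_j=\ell'\Big(\frac{M'+M''}2\Big)-\frac{\ell'(M')+\ell'(M'')}2 .
$$
We have $|Z_j|\le\varphi(|M'-M''|/2)$ and $\|(M'-M'')/2\|_2\le\delta_j$. By (2),
$$
\|Z_j\|_2\le\rho_j:=2\varphi(\delta_j),\qquad
2^{j/2}\rho_j=\frac{2t\,\varphi(\delta_j)}{\delta_j\,\varphi(t)}\le C .
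$$
Under (R1), the last quantity is at most $C(t/\delta_j)^{1-\beta}$, and these bounds have a bounded sum over $j\le J$.

Under (R2), Taylor's theorem gives $|Z_j|\le C(M'-M'')^2$. The average of $N$ samples has fourth moment about $u$ at most $3\delta^4/N^2$. In this case we take $\rho_j=C2^{-j}$ instead, which again bounds $\|Z_j\|_2$.

In all cases,
$$
\sum_{j=1}^J\rho_j^2\le C,\qquad L:=1+\sum_{j=1}^J2^{j/2}\rho_j\le C\sqrt\Lambda .
$$
Let $\pi_j=\min\{1,L\rho_j2^{-j/2}\}$, draw independent $B_j\sim\mathrm{Bernoulli}(\pi_j)$, and define
$$
g=\ell'(X_1)+\sum_{j=1}^JB_jZ_j/\pi_j .
$$
Level $j$ is sampled only if $B_j=1$. The expected number of samples is $1+\sum_j2^j\pi_j\le L^2\le C\Lambda$.

The conditional means telescope to $\mathbb E[g\mid\mathcal G]=\mathbb E[\ell'(\bar X)\mid\mathcal G]$, where $\bar X$ averages $2^J$ samples. Since $\|\bar X-u\|_2\le t$, Lemma 3.1 with $\hat u=\bar X$ gives the second claim.

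The summands of $g$ are conditionally independent, so
$$
\mathbb Eg^2\le\mathbb E\ell'(\bar X)^2+\mathbb E\ell'(X_1)^2+\sum_j\rho_j^2/\pi_j .
$$
The last sum is at most $\sum_j\rho_j^2+1$. For the first two terms, use $|\ell'(x)|\le|\ell'(u)|+G(1+|x-u|)$ and (A1). ∎

### A.4. Proof of Lemma 3.4

Take $\theta$ uniform. Let $P_\theta$ be the law of the transcript and output, and let $\theta^{(k)}$ be $\theta$ with coordinate $k$ flipped.

The expected fraction of errors is at most $\frac23\cdot\frac18+\frac13=\frac5{12}$. The error probability at coordinate $k$ is at least $\frac12(1-\mathbb E_\theta\mathrm{TV}(P_\theta,P_{\theta^{(k)}}))$. Hence the average of these total variation distances over $k$ and $\theta$ is at least $1/6$.

Let $N_k$ count the queries that depend on coordinate $k$. The chain rule gives $\mathrm{KL}(P_\theta\,\|\,P_{\theta^{(k)}})\le\kappa\,\mathbb E[N_k\mid\theta]$. Since $\sum_kN_k\le B$, Pinsker's and Jensen's inequalities yield $1/36\le\kappa B/(2q)$. ∎

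### A.5. Proof of Theorem 3.5

For (3), it suffices to achieve $\mathbb E\Delta\le C\varepsilon$ with the stated expected number of queries. Indeed, dividing $t$ by a large constant reduces the expected error to $\varepsilon/6$ and increases the cost bound by at most a constant factor. Stop the algorithm at six times that bound. Two applications of Markov's inequality give success probability at least $2/3$.

**Step 1: The first upper bound.** Average $R$ queries for each entry on or above the diagonal to obtain a symmetric matrix $\tilde K$.

A symmetric $m\times m$ matrix with independent centered entries of variance proxy $s^2$ on and above the diagonal has operator norm at most $Cs(\sqrt m+x)$ with probability at least $1-4e^{-x^2}$ [19, Section 4.4]. Thus $\mathbb E\|\tilde K-K\|^2\le C\sigma^2m/R$. Set the negative eigenvalues of $\tilde K$ to zero to obtain $\hat K$. By Weyl's inequality, $\|\hat K-K\|\le2\|\tilde K-K\|$.

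Solve the learning problem with kernel $\hat K$. Its optimality conditions provide
$$
\alpha_i=-\frac{g_i}{\lambda m},\qquad g_i\in\partial\ell((\hat K\alpha)_i,y_i).
$$
Its optimal value is at most $G$, so $\frac1m\sum_ig_i^2\le G(1+G)$ by (A1). Therefore
$$
\mathbb E\,\frac1m\|(\hat K-K)\alpha\|^2\le\frac{C\sigma^2}{R\lambda^2m}\le t^2
$$
for $R=\lceil C\sigma^2/(m\lambda^2t^2)\rceil$.

Apply Lemma 3.1 with $u=(K\alpha)_i$, $\hat u=(\hat K\alpha)_i$ and $u'=\langle w^*,\psi_i\rangle$, and average over $i$. The linear terms average to
$$
-\lambda\langle w_\alpha,w_\alpha-w^*\rangle\le\tfrac\lambda2\|w^*\|^2-\tfrac\lambda2\|w_\alpha\|^2 .
$$
Hence $\mathbb E\Delta(w_\alpha)\le2\varepsilon$. The cost is at most $m^2R\le m^2+C\sigma^2m/(\lambda t)^2$.

**Step 2: The second algorithm.** We use stochastic gradient descent with the step sizes and averaging of [20]. Constants $C_1\ge2$ and $C_3$ will be fixed below, in that order. Put
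$$
k_0=\lceil2C_1/\lambda\rceil,\qquad n=\max\{2k_0,\lceil1/(\lambda\varepsilon)\rceil\},\qquad D=\lceil C_3d\rceil .
$$
Start from $w_{k_0}=0$. For $k_0\le k<n$, draw $I_k$ uniformly from $\{1,\dots,m\}$ and update
$$
w_{k+1}=w_k-\frac2{\lambda k}(g_k\psi_{I_k}+\lambda w_k).
$$
By induction,
$$
w_k=-\frac2{\lambda(k-1)(k-2)}\sum_{k_0\le i<k}(i-1)g_i\psi_{I_i}. \tag{7}
$$

To compute $g_k$, divide time into epochs $N\le k<2N$, where $N=k_0,2k_0,4k_0,\dots$. In each epoch, start a new copy of Algorithm 1 with $p=D/N$ and coefficients $a_i=(i-1)g_i/N$. Insert all earlier terms at the start of the epoch, and insert each new term once it has been computed.

By (7), an evaluation at $I_k$, multiplied by a known factor of magnitude at most $6/(\lambda N)$, is an unbiased estimate $X$ of $u_k=\langle w_k,\psi_{I_k}\rangle$. Obtain $g_k$ from such estimates by Lemma 3.3. Output the average of the $w_k$, $k_0\le k<n$, with weights proportional to $k-1$.

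**Step 3: Accuracy.** We prove by induction on $k$ that
$$
\|X-u_k\|_4\le t/\varphi(t)=1/(\lambda d). \tag{8}
$$
Write $\Delta_i=\mathbb E\Delta(w_i)$ and $b_i=\mathbb E\|w_i-w^*\|^2$, and suppose (8) holds for all $i<k$. We have $F(w^*)\le G$ and $\lambda^2\|w\|^2\le2F(w)$. Lemma 3.3 therefore gives a constant $C_1$, depending only on the loss, such that
$$
\max\{\mathbb Eg_i^2,\ \mathbb E\|g_i\psi_{I_i}+\lambda w_i\|^2\}\le C_1(1+\Delta_i).
$$
It also gives
$$
\mathbb E\langle g_i\psi_{I_i}+\lambda w_i,\ w_i-w^*\rangle\ge\Delta_i+\tfrac\lambda2b_i-2\varepsilon .
$$
Expand $\|w_{i+1}-w^*\|^2$, use $2C_1/(\lambda i)\le1$, and multiply by $\lambda i(i-1)/2$:
$$
(i-1)\Delta_i\le\tfrac\lambda2\big[(i-1)(i-2)b_i-i(i-1)b_{i+1}\big]+4\varepsilon(i-1)+2C_1/\lambda .
$$
Since $\frac\lambda2\|w^*\|^2\le G$ and $\varepsilon\le G$, summation gives
$$
\sum_{k_0\le i<k}(i-1)\Delta_i\le Gk_0^2+2\varepsilon k^2+2C_1k/\lambda\le(3G+1)k^2. \tag{9}
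$$

At step $k<2N$, the Cauchy–Schwarz inequality and (9) yield
$$
\|S\|_2^2\le2N\sum_{i<k}\mathbb Ea_i^2\le4C_1\sum_{i<k}(i-1)(1+\Delta_i)\le C_2^2N^2,
$$
where $C_2$ depends only on $C_1$ and $G$. By Lemma 3.2,
$$
\|X-u_k\|_4\le\frac6{\lambda N}\cdot\frac{CN}D(1+C_2)^{1/2}=:\frac{C_3}{\lambda D}.
$$
This defines $C_3$ independently of $D$ and proves (8). At $k=k_0$ the sums are empty and (8) is immediate.

Now apply the first inequality of (9) with $k=n$. The weights sum to at least $cn^2$. By convexity, the output has expected error at most
$$
C\big(k_0^2/n^2+\varepsilon+1/(\lambda n)\big)\le C\varepsilon .
$$

**Step 4: Cost.** There are at most $4n$ insertions in total, each using at most $D$ measurements. An evaluation uses at most $2p\,\mathbb ES\le2C_2D$ measurements in expectation. The number of evaluations per step is chosen independently and has mean at most $C\Lambda$.

By (2), $d\ge c$, so $D\le Cd$. Also $n\le C/(\lambda\varepsilon)$. The expected number of queries is thus at most
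$$
C\Lambda nD\lceil\sigma^2D\rceil\le C\Lambda\,\frac{d(1+\sigma^2d)}{\lambda\varepsilon}=C\Lambda\,\frac{1+\sigma^2d}{(\lambda t)^2}.
$$
This completes the proof of (3).

**Step 5: Hard instances.** Let $h=\ell(\cdot,y_{\rm s})$. By (A2), there are $r_0,\gamma_0>0$ such that all subgradients of $h$ on $[-r_0,r_0]$ have the same sign and magnitude at least $\gamma_0$. We may assume $c_0\le1$.

Let $\nu_0\le1/4$ be a small constant, fixed below. Put $\tau=128t/(\nu_0c_0)$, and assume $t$ is small enough that $\tau\le1$. Choose $g_\pm\in\partial\ell(u_0\pm\tau,y_{\rm p})$ and set $H=g_+-g_-$. Then $|g_\pm|\le C$ and $c_0\varphi(\tau)\le H\le2G$, with constants independent of $\nu_0$. Define
$$
q=\Big\lfloor\nu_0\min\Big\{m,\frac H{4\lambda\tau}\Big\}\Big\rfloor,\qquad
\nu=\frac qm\Big\lfloor\frac{\nu_0m}q\Big\rfloor,\qquad
a=\frac{\lambda\tau q}{\nu H},\qquad b=\frac\tau{\sqrt a}.
$$
For large $m$ and small $\lambda$, (2) gives $q\ge1$, and hence $q\ge c\min\{m,d\}$. Moreover,
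$$
\nu_0/2\le\nu\le\nu_0,\qquad a\le1/2,\qquad\lambda b^2q=\nu H\tau .
$$

Take orthonormal vectors $e_0,e_*,e_1,\dots,e_q$. For each $k\le q$ and each sign, include $\nu m/q$ copies of the *probe* $e_0/2\pm\sqrt a\,e_k$, with label $y_{\rm p}$. For $\theta\in\{\pm1\}^q$, we will choose the remaining points so that the minimizer is
$$
w^*=2u_0e_0+b\sum_{k=1}^q\theta_ke_k+b\sqrt q\,e_* .
$$
Its predictions on the probes are $u_0\pm\theta_k\tau$. Since $\nu H\sqrt a/q=\lambda b$, the probe losses and the regularizer together have the subgradient
$$
V=V_0e_0+2\lambda b\sum_{k=1}^q\theta_ke_k+\lambda b\sqrt q\,e_*,\qquad V_0=2\lambda u_0+\frac{\nu(g_++g_-)}2,
$$
at $w^*$. The quantities
$$
s:=\langle w^*,V\rangle=2u_0V_0+3\nu H\tau,\qquad\|V\|^2=V_0^2+5\lambda\nu H\tau
$$
do not depend on $\theta$. Put $Z=2/\gamma_0$. Choose $\nu_0$, and then the upper bound on $\lambda$, so that $Z|s|\le r_0$ and $Z\|V\|\le1$.

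The set $\{(\zeta,g):|\zeta|\le Z,\ g\in\partial h(\zeta s)\}$ is connected. On it, the continuous function $(1-2\nu)\zeta g$ takes values of opposite signs and magnitude at least one at $\zeta=\pm Z$. It therefore equals $-1$ at some $(\zeta,g)$, which we choose independently of $\theta$.

Let the remaining $(1-2\nu)m$ points be copies of the *source* $\zeta V$, with label $y_{\rm s}$. All points have norm at most one. The sources contribute the subgradient $(1-2\nu)g\zeta V=-V$. Hence $0\in\partial F(w^*)$, as required.

**Step 6: Recovering the signs.** Use Gaussian noise of variance $\sigma^2$. The only entries that depend on $\theta$ are the source–probe entries
$$
\zeta(V_0/2\pm2\lambda\tau\theta_k).
$$
Thus Lemma 3.4 applies with $\kappa=8Z^2\lambda^2\tau^2/\sigma^2$.

Every output has the form $w_\alpha=AV+z_0e_0+\sum_{k=1}^qz_ke_k$, where $A$ and the $z_k$ can be computed from $\alpha$ without knowing $\theta$. Hence
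$$
\|w_\alpha-w^*\|^2\ge b^2q(\lambda A-1)^2+\sum_{k=1}^q\big(z_k+(2\lambda A-1)b\theta_k\big)^2 . \tag{10}
$$
Suppose $\frac\lambda2\|w_\alpha-w^*\|^2\le\varepsilon$. The choice of $\tau$ gives $\varepsilon\le\nu H\tau/64$, so $\|w_\alpha-w^*\|^2\le b^2q/32$. The first term of (10) then forces $2\lambda A-1\ge1/2$.

Guess $\theta_k=-\operatorname{sign}(z_k)$, breaking ties arbitrarily. Each wrong guess contributes at least $b^2/4$ to (10), so at most $q/8$ guesses are wrong. Lemma 3.4 gives $B\ge c\sigma^2q/(\lambda t)^2$. Together with (1), this proves (4).

**Step 7: Comparing the bounds.** Suppose $\sigma^2d\ge1$. If $m>d$, use the second bound in (3). If $m\le d$, use the first, together with $m\le\sigma^2d^2\le G^2\sigma^2/(\lambda t)^2$. ∎

### A.6. Proof of Theorem 4.1

For the hinge loss, $\varphi\equiv1$. Apply the upper bound of Theorem 3.5 with $\sigma=1/2$ and $t=\varepsilon=\lambda\eta^2/2$. Then $d=2(\lambda\eta)^{-2}$ and $\sigma^2d\ge1$. The first claim follows from (1) and $\mathrm{err}(w)\le\|w-w^*\|$.

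For the second claim, let $q=\lfloor(10^3\lambda\eta)^{-2}\rfloor$ and $\gamma=1/(100q)$. Note that $q\ge1/\lambda$. It suffices to treat $m=3q$. Repeating all points equally often leaves $F$ unchanged, and the coefficients of copies can be added.

**Step 1: The kernel.** Take $q$ points with label $-1$ and $2q$ points $(k,\pm)$, $k\le q$, with label $+1$. Set $K_{ii}=1$, and set $K_{ij}=1/2$ for distinct points with the same label. Between a negative point and $(k,\pm)$, set the entry to $1/2\pm\gamma\theta_k$.

To realize $K$ by states, put $\Gamma_{ij}=2\sqrt{K_{ij}}-1$. Then
$$
\Gamma=(\sqrt2-1)\mathbf 1\mathbf 1^\top+(2-\sqrt2)I+P,
$$
where $P$ is supported on a $q\times2q$ off-diagonal block and its transpose, with entries at most $2\gamma$ in magnitude. Thus $\|P\|\le2\sqrt2\gamma q<0.03$, and $\Gamma\succeq I/2$.

Choose unit vectors $f_i$ with Gram matrix $\Gamma$, and a unit vector $e$ orthogonal to all of them. The states $\chi_i=(e+f_i)/\sqrt2$ satisfy $\langle\chi_i,\chi_j\rangle^2=K_{ij}$.

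**Step 2: The minimizer.** Put $M=1/(3\lambda q)\le1/3$ and $b=(2+qM)/(2q+1)$. Define $\alpha^*=-M$ on the negative points and
$$
\alpha^*_{k,\pm}=b\pm M\theta_k/50 .
$$
Since $b/M=q(1+6\lambda)/(2q+1)\in[1/3,7/8]$, the latter coefficients lie in $(0,M)$. All the coefficients sum to $2-b$. The prediction at $(k,\pm)$ is therefore
$$
\frac{2-b}2+\frac{\alpha^*_{k,\pm}}2\mp\gamma qM\theta_k=1 .
$$
At a negative point, the prediction is $1-b/2-M/2+\gamma qM/25>0$.

Thus each positive point has margin one and $y_i\alpha_i^*\in[0,1/(\lambda m)]$. Each negative point has margin below one and $y_i\alpha_i^*=1/(\lambda m)$. These are the optimality conditions, so $w^*=w_{\alpha^*}$.

**Step 3: Recovering the signs.** Let $W=w_\alpha-w^*=\sum_i(\alpha_i-\alpha_i^*)\chi_i\chi_i^\top$. Its operator norm is $\mathrm{err}(w_\alpha)$. The component of $We$ orthogonal to $e$ is $\frac12\sum_i(\alpha_i-\alpha^*_i)f_i$, so
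$$
\mathrm{err}(w_\alpha)^2\ge\|\alpha-\alpha^*\|^2/8 .
$$
Guess $\theta_k=\operatorname{sign}(\alpha_{k,+}-\alpha_{k,-})$. Each wrong guess contributes at least $(M/25)^2/2$ to $\|\alpha-\alpha^*\|^2$. More than $q/8$ wrong guesses would give
$$
\mathrm{err}(w_\alpha)^2>\frac{qM^2}{8\cdot10^4}=\frac1{72\cdot10^4\,\lambda^2q}>\eta^2 .
$$

Each shot depends on at most one coordinate of $\theta$. Flipping that coordinate gives divergence at most $(2\gamma)^2/(1/4-\gamma^2)\le17\gamma^2$. Lemma 3.4 yields $B\ge cq/\gamma^2\ge c(\lambda\eta)^{-6}$. ∎

## References

[1] N. Cesa-Bianchi, Y. Mansour, O. Shamir, On the complexity of learning with kernels, COLT, 2015.

[2] M. Fernández, D. P. Woodruff, T. Yasuda, Tight kernel query complexity of kernel ridge regression and kernel k-means clustering, ICML, 2019.

[3] C. Williams, M. Seeger, Using the Nyström method to speed up kernel machines, Advances in Neural Information Processing Systems 13, 2001.

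[4] A. Rudi, R. Camoriano, L. Rosasco, Less is more: Nyström computational regularization, NeurIPS, 2015.

[5] A. Della Vecchia, E. De Vito, J. Mourtada, L. Rosasco, The Nyström method for convex loss functions, Journal of Machine Learning Research 25 (2024).

[6] V. Havlíček et al., Supervised learning with quantum-enhanced feature spaces, Nature 567 (2019).

[7] Y. Liu, S. Arunachalam, K. Temme, A rigorous and robust quantum speed-up in supervised machine learning, Nature Physics 17 (2021).

[8] G. Gentinetta, A. Thomsen, D. Sutter, S. Woerner, The complexity of quantum support vector machines, Quantum 8 (2024) 1225.

[9] S. Shalev-Shwartz, Y. Singer, N. Srebro, A. Cotter, Pegasos: primal estimated sub-gradient solver for SVM, Mathematical Programming 127 (2011).

[10] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir, Online learning of noisy data, IEEE Transactions on Information Theory 57 (2011).

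[11] Y. Hu, X. Chen, N. He, On the bias-variance-cost tradeoff of stochastic optimization, NeurIPS, 2021.

[12] M. B. Giles, Multilevel Monte Carlo methods, Acta Numerica 24 (2015).

[13] J. Blanchet, P. Glynn, Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, Winter Simulation Conference, 2015.

[14] O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Mathematical Programming 146 (2014).

[15] N. Cesa-Bianchi, P. Long, M. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, IEEE Transactions on Neural Networks 7 (1996).

[16] C. Oates, M. Girolami, N. Chopin, Control functionals for Monte Carlo integration, Journal of the Royal Statistical Society B 79 (2017).

[17] R. Meyer, C. Musco, C. Musco, D. P. Woodruff, Hutch++: optimal stochastic trace estimation, SOSA, 2021.

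[18] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[19] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[20] S. Lacoste-Julien, M. Schmidt, F. Bach, A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method, arXiv:1212.2002, 2012.
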